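\documentclass[review,11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bO}{\mathbf{\Omega}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\MI}{I}
\DeclareMathOperator{\D}{D}

\begin{document}
\begin{frontmatter}
\title{Statistical curvature sets the memory--risk tradeoff of recursive estimation: application to Compound Gaussian change detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

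\begin{abstract}
The accuracy lost by estimating a parameter recursively is determined as a function of the available memory, for regular parametric models with continuously distributed scores.
With $d$ parameters and $\frac{3d+m}{2}\log_2T$ bits at time $T$, the optimal mean squared Fisher distance exceeds $d/T$ by $(\lambda_{m+1}+\lambda_{m+2}+\cdots)\log T/T^2$ to leading order, where the $\lambda_k$ are the eigenvalues of the statistical curvature.
With fewer than $\frac{3d}{2}\log_2T$ bits, the excess is larger by a power of $T$, whose exponent is found.
No regularity is imposed on the update rule.
For the Compound Gaussian distribution, the eigenvalues are computed, and an equivariant recursion on the parameter manifold which is optimal to second order is given in closed form.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Recursive estimation is a basic tool when data arrive as a stream.
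Change detection in radar image time series is a typical case.
For the Compound Gaussian (CG) distribution, the detector of~\cite{Mian19} needs the Maximum Likelihood Estimator (MLE) built on all past images.
Bouchard \emph{et al.}~\cite{B20} replace it by one Riemannian gradient step per image; see~\cite{Mian23} for a structured version.
In their simulations, this recursion approaches the Intrinsic Cram\'er-Rao Bound (ICRB)~\cite{S05}, but more slowly than the MLE.
One is led to ask whether such a lag can be avoided, and at which cost in memory.

First-order theory cannot answer, since natural gradient recursions are already asymptotically efficient~\cite{A98,ZS18}.
For batch estimators, the next order is described by the theory of Fisher, Rao and Efron~\cite{F25,R61,E75,A82}: the MLE loses a bounded amount of information, equal to the squared statistical curvature of the model.
The same quantity governs the fusion of local MLEs~\cite{LI14}.
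In a related direction, natural gradient learning is insensitive to the order of the data only for exponential families~\cite{LT26}.
Memory constraints have their own literature; see \emph{e.g.}~\cite{BOS23}.
In particular, tracking a sum requires logarithmic memory~\cite{BGW20}, and the minimax risk for a Gaussian mean with a finite number of states is known up to constant factors~\cite{WWD26}.
These works do not give the second-order risk as a function of the memory.

The main contribution of this paper is this function (Theorem~\ref{th:main}).
It gives an operational meaning to the whole spectrum of the curvature: each additional $\frac12\log_2T$ bits remove one eigenvalue from the risk.
The proof relies on an inequality valid for all recursive algorithms, which shows that forgetting the Hessian of the log-likelihood destroys Fisher information (Proposition~\ref{prop:curv}).
In addition, equivariant recursions on the CG manifold are studied with no limit on numerical precision (Theorem~\ref{th:cg}).
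All of them lose a number of images at least proportional to $\log T$.
The best constant is reached by a small modification of the algorithm of~\cite{B20}.

\section{Data Model}

Let $x_1,x_2,\dots$ be independent data with positive density $f_\theta$, where $\theta$ lies in a connected open set $\M\subset\mathbb{R}^d$.
The log-likelihood, score and Fisher metric are $\ell_\theta=\log f_\theta$, $s_\theta=\nabla\ell_\theta$ and $g_\theta=\E_\theta[s_\theta s_\theta^\top]$.
The Riemannian distance of $g$ is $\delta$.
Tensors at $\theta$ are measured with $g_\theta$, \emph{e.g.} $|s|^2=s^\top g_\theta^{-1}s$, and $|B|^2=\tr(g_\theta^{-1}Bg_\theta^{-1}B)$ for a symmetric bilinear form.
The $L^k$ norm is $\|\cdot\|_k$.
The following assumptions are used, for every compact $\mathcal{K}\subset\M$.
\begin{itemize}
\item[(A1)] $\ell_\theta(x)$ is smooth in $\theta$, and $\sup_{\theta\in\mathcal K}\E_\theta\sup_{\vartheta\in\mathcal K}|\nabla^j\ell_\vartheta|^k<\infty$ for all $j,k\geq1$.
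\item[(A2)] The model is identifiable and $g_\theta$ is positive definite.
\item[(A3)] Under $f_\theta$, the score $s_\theta(x)$ has a density, whose differential entropy is bounded below for $\theta\in\mathcal K$.
\end{itemize}

A \emph{recursive estimator} keeps a state $Z_t$ in a standard Borel space and returns at each time an estimate $\hat\theta_t\in\M$, which is a function of $Z_t$.
The state $Z_0$ is fixed, and $Z_t$ is any measurable function of $t$, $Z_{t-1}$, $x_t$ and a fresh random seed.
Let $\Theta\subset\M$ be a closed ball.
The estimator has \emph{rate} $\alpha$ if $Z_t$ is a binary string of expected length at most $(\alpha+o(1))\log_2t$, uniformly in $\theta\in\Theta$.

To rule out superefficiency, the error is averaged over $\Theta$.
Let $\pi$ be any smooth probability density on $\mathbb{R}^d$, positive exactly in the interior of $\Theta$, such that $\nabla\log\pi$ has all moments under $\pi$.
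The risk and the \emph{excess} are
\begin{equation}
R_T=\int\E_\theta[\delta^2(\theta,\hat\theta_T)]\,\pi(\theta)\,d\theta
\quad\text{and}\quad
\Ex_T=T^2\Big(R_T-\frac dT\Big).
\end{equation}
The estimator is \emph{efficient} if $TR_T\to d$.
In this case, $\Ex_T/d$ is, to leading order, the number of data lost with respect to the ICRB $d/T$.

In the CG model of~\cite{B20}, one datum is an image $x=(\bx_1,\dots,\bx_n)$ of independent pixels $\bx_i\sim\mathcal{CN}(\mathbf 0,\bC_i)$ in $\mathbb{C}^p$, with $\bC_i=\tau_i\bS$ and $\det\bS=1$.
The parameter $\theta=(\bS,\boldsymbol\tau)$ lies in a manifold $\M_{p,n}$ of dimension $d=p^2-1+n$.
The distance used in~\cite{B20} is $\delta^2_{\M_{p,n}}=\delta^2/(np)$.
The group $\mathcal G$ of maps $\bx_i\mapsto c_i\mathbf P\bx_i$, with $c_i\neq0$ and $\mathbf P$ invertible, acts transitively and isometrically on $\M_{p,n}$.

\section{Statistical curvature and the memory--risk tradeoff}

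Let $\Pi_\theta$ be the orthogonal projection of $L^2(f_\theta)$ onto the span of $1$ and the components of $s_\theta$.
The statistical curvature~\cite{E75,A82} is the random bilinear form $\nu_\theta=(1-\Pi_\theta)\nabla^2\ell_\theta$, which does not depend on the chart.
Its principal component decomposition is
\begin{equation}
\nu_\theta(x)=\sum_{k=1}^{q}\sqrt{\lambda_k}\,\varphi_k(x)\,E_k,\qquad\lambda_1\geq\dots\geq\lambda_q>0,
\label{eq:pca}
\end{equation}
with orthonormal forms $E_k$ and orthonormal functions $\varphi_k$, which are orthogonal to $1$ and $s_\theta$.
All these objects depend on $\theta$, and $\lambda_k=0$ for $k>q$.
Efron's squared curvature is $\gamma^2=\sum_k\lambda_k$.
For real $m\geq0$, let
\[
\Lambda_\theta(m)=\int_m^\infty\lambda_{\lceil y\rceil}\,dy
\quad\text{and}\quad
\Lambda(m)=\int\Lambda_\theta(m)\,\pi(\theta)\,d\theta .
\]
Thus, $\Lambda_\theta(m)=\sum_{k>m}\lambda_k$ when $m$ is an integer.

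\begin{proposition}[Curvature of the CG distribution]
\label{prop:cg}
The CG model satisfies (A1) and (A2), and also (A3) if $n\geq p$.
At every $\theta$,
\[
q=(n-1)(p^2-1)\quad\text{and}\quad\lambda_1=\dots=\lambda_q=\frac2{np}.
\]
\end{proposition}
\begin{proof}
The derivatives of $\ell_\theta$ are quadratic in $x$, and the $\bC_i$ determine $\theta$.
This gives (A1) and identifiability.
By invariance, it is enough to work at $o=(\bI,\mathbf 1)$.
We use the global chart $\bC_i=\exp(\bV_i)$, where $\bV_i=\omega_i\bI+\bO$ and $\bO$ is Hermitian and traceless.
Let $\bY_i=\bx_i\bx_i^H-\bI$.
The tuple $\bY$ has identity covariance for the inner product $\sum_i\tr(\mathbf B_i\mathbf B_i')$, and
\[
s_o[\bV]=\sum_i\tr(\bV_i\bY_i),\qquad(\nabla^2\ell_o+g_o)[\bV,\bV]=-\sum_i\tr(\bV_i^2\bY_i).
\]
Hence, $g_o[\bV,\bV]=p\sum_i\omega_i^2+n\tr(\bO^2)$.
The orthogonal complement of the tuples $\bV$ is $\{\mathbf B:\tr\mathbf B_i=0,\ \sum_i\mathbf B_i=\mathbf 0\}$, of dimension $(n-1)(p^2-1)$.
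Let $\bY^\perp$ be the projection of $\bY$ on it.
Only the cross term of $\bV_i^2$ contributes to the curvature, so that $\nu_o[\bV,\bV]=-2\sum_i\omega_i\tr(\bO\bY_i^\perp)$.
It follows that $|\nu_o|^2=\frac2{np}\sum_i\tr((\bY_i^\perp)^2)$, which gives the spectrum.

The differential of $x\mapsto s_o(x)$ fails to be onto only if $\bV_i\bx_i=\mathbf 0$ for all $i$ and some $\bV\neq\mathbf 0$.
For $n\geq p$, the $\bx_i$ almost surely span $\mathbb{C}^p$ and are pairwise non-orthogonal.
These equations then force all $\omega_i$ to be equal and $\bO=-\omega_1\bI$, hence $\bV=\mathbf 0$.
Thus, $s_o$ can be completed with real coordinates of $x$ into a polynomial map of $\mathbb{R}^{2np}$ with Jacobian $J\not\equiv0$.
By B\'ezout's theorem, a point has at most $2^d$ regular preimages.
The differential entropy of the image is therefore at least that of $x$ plus $\E\log|J|-d\log2>-\infty$.
Subadditivity of entropy yields (A3).
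\end{proof}

\begin{theorem}[Memory--risk tradeoff]
\label{th:main}
Consider any model satisfying (A1)--(A3).
\begin{itemize}
\item[(i)] No recursive estimator of rate $\alpha<d$ is efficient.
For $d<\alpha<3d/2$, every efficient one has $\Ex_T\geq T^{3-2\alpha/d-o(1)}$, and one of them has $\Ex_T=O(T^{3-2\alpha/d})$.
\item[(ii)] Let $\alpha=(3d+m)/2$, with real $m\geq0$.
Over the efficient recursive estimators of rate $\alpha$,
\[
\inf\liminf_{T\to\infty}\frac{\Ex_T}{\log T}=\inf\limsup_{T\to\infty}\frac{\Ex_T}{\log T}=\Lambda(m).
\]
\item[(iii)] If $q$ is constant on $\M$, a bounded excess is achievable at rate $\alpha$ if and only if $\alpha\geq(3d+q)/2$.
\end{itemize}
\end{theorem}
\begin{proof}
The lower bounds are Proposition~\ref{prop:lower} below, and the upper bounds come from Proposition~\ref{prop:upper}.
For integer $m\leq d(d+1)/2$, let $F_\theta$ return the coordinates of a form along $m$ leading eigenvectors of the covariance of $\nu_\theta$, and let $G_\theta$ be its adjoint.
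The constant $\kappa$ of Proposition~\ref{prop:upper} is then $\Lambda(m)$.
These maps can be chosen bounded and measurable in $\theta$, so mollifying them gives smooth maps with $\kappa$ arbitrarily close to $\Lambda(m)$.
If $q$ is constant, the span of $E_1,\dots,E_q$ is a smooth bundle, trivial over a ball, and $\kappa=0$ is reached with $m=q$.
For non-integer $m$, an initial coin toss chooses between $\lfloor m\rfloor$ and $\lceil m\rceil$, between which $\Lambda$ is affine.
\end{proof}

\section{Lower bounds for recursive estimators}

In this section, $\theta$ is drawn from $\pi$ and $\E$ is the joint expectation.
Assumption (A3) is only needed in Proposition~\ref{prop:lower}.
Let $S_t$, $H_t$ and $N_t$ be the sums over $x_1,\dots,x_t$ of $s_\theta$, $\nabla^2\ell_\theta+g_\theta$ and $\nu_\theta$.
The parts of the score and of the Hessian forgotten by the state are
\[
a_t=S_t-\E[S_t|\theta,Z_t]\quad\text{and}\quad A_t=H_t-\E[H_t|\theta,Z_t].
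\]
We set $L_t=\E|a_t|^2$, which is the loss of Fisher information, and $D_t=\E|A_t|^2$.
For $u<t$, the increments $a_t-a_u$ and $A_t-A_u$ only depend on $\theta$, $Z_u$ and what occurs after time $u$.
They are thus orthogonal to $a_u$ and $A_u$, and
\begin{equation}
\E|a_t-a_u|^2=L_t-L_u,\qquad\E|A_t-A_u|^2=D_t-D_u .
\label{eq:pyth}
\end{equation}
Since $H_t-N_t$ is a bounded linear function of $S_t$,
\begin{equation}
\sqrt{D_t}=\big\|N_t-\E[N_t|\theta,Z_t]\big\|_2+O(\sqrt{L_t}).
\label{eq:DN}
\end{equation}
Finally, let $V$ be a smooth vector field in $\theta$ which depends on the data and seeds up to time $t$.
When the terms are integrable, integration by parts gives
\begin{equation}
\E[V\cdot(S_t+\nabla\log\pi)]=-\E[\dv V].
\label{eq:ibp}
\end{equation}

The first proposition is a form of the van Trees inequality on a manifold; see \emph{e.g.}~\cite{J10}.
Let $\xi_T=\chi(\delta(\theta,\hat\theta_T))\exp_\theta^{-1}(\hat\theta_T)$, where the smooth cutoff $0\leq\chi\leq1$ equals $1$ near $0$ and is supported below the injectivity radius on $\Theta$.
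Let $\varpi=\nabla\log(\pi/\sqrt{\det g})$.

\begin{proposition}[Excess and loss of information]
\label{prop:vt}
Every recursive estimator satisfies
\begin{equation}
T^2\E|\xi_T|^2-Td=\E|Tg_\theta\xi_T-S_T-\varpi|^2+O(1+TR_T).
\label{eq:vt}
\end{equation}
In particular, $\liminf TR_T\geq d$.
If the estimator is efficient, then $L_T\leq\Ex_T+O(1)=o(T)$ and $\|Tg_\theta\xi_T-S_T\|_2=o(\sqrt T)$.
\end{proposition}
\begin{proof}
Near $\hat\theta_T$, the field $\xi_T$ is the Riemannian gradient of $-\delta^2/2$, so its Riemannian divergence is $-d+O(\delta^2)$.
This remains true elsewhere because the divergence is bounded.
By~\eqref{eq:ibp}, $\E[\xi_T\cdot(S_T+\varpi)]=d+O(R_T)$.
Since $\E|S_T+\varpi|^2=Td+O(1)$, expanding the square gives~\eqref{eq:vt}.
The other claims follow because $|\xi_T|\leq\delta$ and $Tg_\theta\xi_T-\varpi$ is a function of $(\theta,Z_T)$.
\end{proof}

The next proposition is the key step.
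Its mechanism is that $A_t$ is nearly the derivative of $a_t$ in $\theta$, while the data only locate $\theta$ within $t^{-1/2}$.

\begin{proposition}[Curvature inequality]
\label{prop:curv}
There is a constant $C$, depending only on the model and on $\pi$, such that for every recursive estimator and all $0\leq u<t$,
\begin{equation}
L_t-L_u\geq\frac{D_t-D_u}{t}-C\,\frac{1+L_t}{t^{1/4}}.
\label{eq:key}
\end{equation}
Consequently, let $\kappa\geq0$ be such that $D_t\geq(\kappa-o(1))t$ along the times $t$ with $L_t\leq\kappa\log t$.
Then $\liminf L_T/\log T\geq\kappa$.
\end{proposition}
\begin{proof}
Let $\mathcal L_\theta$ be the likelihood ratio of $(x_1,\dots,x_t)$ with respect to a fixed $\theta_0$.
For $X_\theta\in\{S_t,H_t\}$, we use the version
\[
\E[X_\theta|\theta,Z_t]=\E_{\theta_0}[X_\theta\mathcal L_\theta|Z_t]\,/\,\E_{\theta_0}[\mathcal L_\theta|Z_t].
\]
By Sobolev's inequality in $\theta$ and (A1), all derivatives of $X_\theta\mathcal L_\theta$ and $\mathcal L_\theta$ have integrable suprema on compact sets.
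This version is thus almost surely smooth, with derivative $\E[\nabla X_\theta+X_\theta\otimes a_t|\theta,Z_t]$.
As $\nabla S_t=H_t-tg_\theta$,
\begin{align*}
\nabla a_t&=A_t-\E[a_t\otimes a_t|\theta,Z_t],\\
\nabla A_t&=\nabla H_t-\E[\nabla H_t|\theta,Z_t]-\E[A_t\otimes a_t|\theta,Z_t].
\end{align*}
All $L^k$ norms of $S_t$, $H_t$, $a_t$, $A_t$ and $\nabla H_t-\E[\nabla H_t|\theta,Z_t]$ are $O(\sqrt t)$, by the moment bounds for centered independent sums.
Let $L=1+L_t$, $a=a_t-a_u$ and $A=A_t-A_u$.
By interpolation, $\|a_t\|_{5/2}\leq\|a_t\|_2^{3/4}\|a_t\|_{10}^{1/4}\leq CL^{3/8}t^{1/8}$, and the same bound holds for $a_u$.
H\"older's inequality yields
\[
\|\nabla a-A\|_{5/4}\leq CL^{3/4}t^{1/4}\quad\text{and}\quad\|\nabla A\|_2\leq CL^{3/8}t^{5/8}.
\]
Let $B=g_\theta^{-1}Ag_\theta^{-1}$.
We apply~\eqref{eq:ibp} to $V=Ba$.
Its divergence is $|A|^2$ plus terms bounded by $C|A||\nabla a-A|$ and $C(|A|+|\nabla A|)|a|$.
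Hence,
\[
\E[a\cdot BS_t]=-\E|A|^2+O(Lt^{3/4}).
\]
We then apply~\eqref{eq:ibp} to $V=Bg_\theta BS_t$.
Its divergence is $-t|A|^2$ plus terms bounded by $C|A|^2|H_t|$ and $C|A|(|A|+|\nabla A|)|S_t|$.
Hence,
\[
\E|g_\theta BS_t|^2=t\,\E|A|^2+O(Lt^{7/4}).
\]
Expanding $\E|a+g_\theta BS_t/t|^2\geq0$ and using~\eqref{eq:pyth} gives~\eqref{eq:key}.

For the last claim, let $t_j=j^8$.
Given $J$, let $j_0\leq J$ be the last index with $L_{t_{j_0}}\geq\kappa\log t_{j_0}$; the index $1$ qualifies.
We sum~\eqref{eq:key} over the intervals $(t_{j-1},t_j]$ with $j_0<j\leq J$.
The errors are $O(j^{-2}\log j)$, hence summable.
Since $D_t=O(t)$, summation by parts gives
\[
L_{t_J}\geq\kappa\log t_{j_0}+\sum_{j_0<j<J}\frac{D_{t_j}}{t_j}\Big(1-\frac{t_j}{t_{j+1}}\Big)-O(1)\geq(\kappa-o(1))\log t_J,
\]
where $1-t_j/t_{j+1}=8/j+O(j^{-2})$ is used.
As $L_T$ is nondecreasing, this concludes the proof.
\end{proof}

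It remains to bound what a small memory can retain.
Inequalities of the following type are proved for coin tosses in~\cite{BGW20}, from which the idea of summing conditional informations over past times is borrowed, and for Gaussian means in~\cite{WWD26}.
Here, the exact constant is needed, for arbitrary features.
Mutual information and Shannon entropy are denoted $\MI$ and $\Ent$.

\begin{proposition}[Cost of retaining a sum]
\label{prop:sum}
Fix $\theta$, and let $\varphi(x)\in\mathbb{R}^k$ be centered with identity covariance.
Let $Y=\E_\theta[\sum_{t\leq T}\varphi(x_t)|Z_T]$ and $\rho=\E_\theta|Y|^2/T$.
Let $\eta_K$ be the quadratic Wasserstein distance between the law of $K^{-1/2}\sum_{t\leq K}\varphi(x_t)$ and the standard Gaussian law.
Then, for all $K\geq1$,
\[
\frac1T\sum_{t\leq T}\MI(Z_{t-1};Z_t)\geq\Big(\frac\rho2-\sqrt k\,\eta_K\Big)\log T-C,
\]
where $C$ only depends on $K$ and $k$.
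\end{proposition}
\begin{proof}
Let $u$ range over the multiples of $K$ in $[0,T-K]$.
Independently for each block $(u,u+K]$, the normalized sum of the $\varphi(x_t)$ is coupled with a standard Gaussian $\Gamma_u$ at $L^2$ distance $\eta_K$.
Let $\F_t$ be generated by the data and seeds up to time $t$ and by the $\Gamma_u$ with $u+K\leq t$.
The martingale $Y_t=\E_\theta[Y|\F_t]$ is a function of $Z_t$.
By the Markov property and the chain rule,
\[
\MI(Z_{t-1};Z_t)=\MI(\F_{t-1};Z_t)\geq\sum_{u+K<t}\MI(\Gamma_u;Z_t|\F_u).
\]
A law with mean $y$ has relative entropy at least $|y|^2/2$ with respect to the standard Gaussian law.
Thus, $\MI(\Gamma_u;Z_t|\F_u)\geq\E_\theta[\Gamma_u\cdot V-|V|^2/2]$ for all square integrable $V$ determined by $\F_u$ and $Z_t$.
We take $V=\sqrt K(Y_t-Y_u)/(t-u)$.
With $\omega_u=\sum_{j=K+1}^{T-u}1/j$,
\[
\sum_{t\leq T}\MI(Z_{t-1};Z_t)\geq\E_\theta\Big[Y\cdot\sqrt K\sum_u\omega_u\Gamma_u\Big]-\frac K2\sum_u\sum_{u<t\leq T}\frac{\E_\theta|Y_t-Y_u|^2}{(t-u)^2}.
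\]
We have $\sum_u(\omega_u-\log T)^2=O(T)$ and $\|Y\|_2\leq\sqrt{kT}$.
Moreover, $\sqrt K\sum_u\Gamma_u$ is within $\eta_K\sqrt T+O(1)$ of $\sum_t\varphi(x_t)$ in $L^2$.
The first term is therefore at least $(\rho-\sqrt k\eta_K)T\log T-O(T)$.
In the second one, $\E_\theta|Y_i-Y_{i-1}|^2$ has a coefficient at most $\frac K2\sum_{u<i}\sum_{t\geq i}(t-u)^{-2}\leq\frac12\log T+O(1)$.
These increments sum to $\rho T$, which concludes the proof.
\end{proof}

\begin{proposition}[Lower bounds at a given rate]
\label{prop:lower}
An efficient recursive estimator of rate $\alpha$ satisfies $1+L_T\geq T^{3-2\alpha/d-o(1)}$, and hence $\alpha\geq d$.
If $\alpha=(3d+m)/2$ with $m\geq0$, then $\liminf L_T/\log T\geq\Lambda(m)$.
In both cases, $\Ex_T\geq L_T-O(1)$.
\end{proposition}
\begin{proof}
The last claim is in Proposition~\ref{prop:vt}.
With the notations of~\eqref{eq:pca}, let
\[
\rho_k=\frac1T\E_\theta\Big(\E_\theta\Big[\sum_{t\leq T}\varphi_k(x_t)\Big|Z_T\Big]\Big)^2\in[0,1]
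\quad\text{and}\quad\varrho_T(\theta)=\sum_{k\leq q}\rho_k .
\]
Fix $\varepsilon>0$, and draw $\theta$ from a density $\pi'\leq\pi/\varepsilon$, which may depend on $T$.
A binary string of mean length $l$ has entropy at most $l\log2+\log(e(1+l))$.
Thus,
\[
(\alpha+o(1))\log t\geq\Ent(Z_t)=\MI(\theta;Z_t)+\MI(Z_{t-1};Z_t|\theta)+\Ent(Z_t|Z_{t-1},\theta).
\]
Each of the three terms is now averaged over $t\leq T$.

First, the projection of $\hat\theta_t$ on $\Theta$ has Euclidean mean squared error $O(1/t)$, and $\pi'$ is bounded.
Since Gaussian laws maximize entropy at given variance, the first average is at least $\frac d2\log T-O(1)$.

Second, Proposition~\ref{prop:sum} is applied to $(g_\theta^{-1/2}s_\theta,\varphi_1,\dots,\varphi_q)$, for which $\rho=d-\E_\theta|a_T|^2/T+\varrho_T(\theta)$.
By the central limit theorem and dominated convergence, $\int\eta_K\pi\to0$ as $K\to\infty$.
As $L_T=o(T)$, the second average is at least $\frac12(d+\int\varrho_T\pi'-o(1))\log T$.

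Third, $s_\theta(x_t)$ is independent of $Z_{t-1}$ given $\theta$, and it differs from $a_t-a_{t-1}$ by a function of $(\theta,Z_{t-1},Z_t)$.
By (A3), the Gaussian entropy bound and~\eqref{eq:pyth},
\[
\Ent(Z_t|Z_{t-1},\theta)\geq\MI(s_\theta(x_t);Z_t|Z_{t-1},\theta)\geq-\frac d2\log(L_t-L_{t-1})-O(1).
\]
By Jensen's inequality, the third average is at least $\frac d2\log(T/(1+L_T))-O(1)$.
Altogether,
\begin{equation}
2\alpha\geq3d+\int\varrho_T\,\pi'-d\,\frac{\log(1+L_T)}{\log T}-o(1).
\label{eq:budget}
\end{equation}
The first claim follows with $\pi'=\pi$, since $L_T\leq Td$.

Let now $2\alpha=3d+m$, and consider the times $T$ with $L_T\leq\Lambda(m)\log T$.
If the set $\{\varrho_T>m+\varepsilon\}$ had $\pi$-measure at least $\varepsilon$ for infinitely many of them, conditioning $\pi$ on this set would contradict~\eqref{eq:budget}.
Thus, $(\varrho_T-m)_+\to0$ in $\pi$-probability along these times.
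Moreover,
\[
\E_\theta\big|N_T-\E_\theta[N_T|Z_T]\big|^2=T\sum_{k\leq q}\lambda_k(1-\rho_k)\geq T\Lambda_\theta(\varrho_T(\theta)).
\]
By~\eqref{eq:DN}, $D_T\geq(\Lambda(m)-o(1))T$ along these times, and Proposition~\ref{prop:curv} applies.
\end{proof}

\section{Optimal recursive estimation}

The proposed recursion keeps the estimate and $m$ coordinates $w$ of the accumulated curvature, which correct the natural gradient as in a Newton step.
Let $F_\vartheta$ map symmetric forms linearly to $\mathbb{R}^m$, and let $G_\vartheta$ be a linear map in the opposite direction, both smooth in $\vartheta$.
With the natural gradient $v_\vartheta=g_\vartheta^{-1}s_\vartheta$, a bias correction is defined by
\begin{equation}
b_\vartheta=g_\vartheta^{-1}\,\E_\vartheta\Big[(G_\vartheta F_\vartheta\nu_\vartheta)\,v_\vartheta-\frac{\tr(g_\vartheta^{-1}\nabla^2f_\vartheta)}{2f_\vartheta}\,s_\vartheta\Big].
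\label{eq:b}
\end{equation}

A coarse pilot estimate ensures global stability.
Fix a small $r>0$.
By (A2) and compactness, there are finitely many events whose probabilities uniformly separate the points of $\Theta$ which are at least $r$ apart.
The stream is cut into consecutive windows, the one starting at $u$ having length $\lceil\log^2(u+1)\rceil$.
The pilot $\tilde\theta_t\in\Theta$ is the best fit to the frequencies of these events in the last completed window.
The counts take $O(\log\log t)$ bits.
By Hoeffding's inequality, $\tilde\theta_t$ is within $r$ of $\theta$ except with probability $O(t^{-k})$, for every $k$.
Algorithm~\ref{algo:gen} is started at a fixed time, large enough for its iterates to stay in a compact subset of $\M$.

\begin{algorithm}
\KwIn{data $\{x_t\}$, maps $F$ and $G$, meshes $\epsilon_t\leq1/t$, initialization $\vartheta\in\Theta$ and $w=0$}
\KwOut{$\{\hat\theta_t\}$}
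\For{each new $x_t$}{
$\vartheta^+=\vartheta+\frac1tv_\vartheta(x_t)+\frac1{t^2}\big(g_\vartheta^{-1}G_\vartheta(w)v_\vartheta(x_t)+b_\vartheta\big)$ and $w^+=w+F_\vartheta\nu_\vartheta(x_t)$\;
project $\vartheta^+$ and $w^+$ on the Euclidean balls $B(\tilde\theta_t,2r)$ and $B(0,t^{3/4})$\;
round them to the grids $\epsilon_t\mathbb{Z}^d$ and $\mathbb{Z}^m/\log(t+2)$, each coordinate going independently to a neighboring value, without bias\;
store the result in $(\vartheta,w)$ and return $\hat\theta_t=\vartheta$\;
}
\caption{Recursive estimation with $m$ curvature coordinates}
\label{algo:gen}
\end{algorithm}

\begin{proposition}[Excess of Algorithm~\ref{algo:gen}]
\label{prop:upper}
Let $U_\theta=\nu_\theta-G_\theta F_\theta\nu_\theta$ and $\kappa=\int\E_\theta|U_\theta|^2\pi$, and let $r$ be small enough.
With $\epsilon_t=t^{-3/2}/\log(t+2)$, Algorithm~\ref{algo:gen} has rate $(3d+m)/2$ and
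\[
\Ex_T=\kappa\log T+O\big(1+\sqrt{\kappa\log T}\big).
\]
With $m=0$, $\epsilon_t=t^{-\alpha/d}$ and $d<\alpha<3d/2$, it has rate $\alpha$ and $\Ex_T=O(T^{3-2\alpha/d})$.
\end{proposition}
\begin{proof}
All estimates are uniform in $\theta\in\Theta$.
Let $e_t=\hat\theta_t-\theta$, let $w_t$ be the stored value of $w$, and let $\F_t$ be the past up to time $t$.
If $\Pi_\vartheta\phi=0$, a Taylor expansion of $f_\theta$ around $\vartheta$ gives
\begin{equation}
|\E_\theta\phi|\leq C|\vartheta-\theta|^2\sup_{\theta'\in[\theta,\vartheta]}(\E_{\theta'}|\phi|^2)^{1/2}.
\label{eq:normal}
\end{equation}

\emph{Step 1: moments and memory.}
Norms are Euclidean in this step.
We have $\E_\theta v_\vartheta=\theta-\vartheta+O(|\vartheta-\theta|^2)$ and $|w_t|=O(t^{3/4})$.
When the last two pilots are within $r$ of $\theta$, we have $|e_{t-1}|\leq4r$, and the projection does not increase the distance to $\theta$.
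Otherwise, $e_t$ is still bounded.
The step and the rounding error have conditional moments of order $j$ in $O(t^{-j})$.
Hence, for small $r$ and large $t$, Taylor's formula shows that $y_k(t)=\E_\theta|e_t|^{2k}$ satisfies
\begin{equation}
y_k(t)\leq\Big(1-\frac{3k}{2t}\Big)y_k(t-1)+\frac C{t^2}\,y_{k-1}(t-1)+\frac C{t^{2k}}.
\label{eq:mom}
\end{equation}
By induction on $k$, $y_k(t)=O(t^{-k})$.

By~\eqref{eq:normal}, the conditional mean of $w^+-w$ is $O(|e_{t-1}|^2)$.
Thus, $z(t)=\E_\theta|w_t|^{2k}$ satisfies $z(t)\leq z(t-1)+C(1+z(t-1))^{1-1/k}$, and $z(t)=O(t^k)$.
With a self-delimiting code for integers, the state has expected length at most $d\log_2(1/\epsilon_t)+\frac m2\log_2t+O(\log\log t)$, which gives the rates.
These moments also show that a projection is active with probability $O(t^{-k})$, for every $k$.

\emph{Step 2: expansion.}
An adapted sequence $\eta_t$ is called negligible if $\sum_t\|\eta_t\|_2^2$ and $\sum_t\|\E_\theta[\eta_t|\F_{t-1}]\|_2$ are bounded.
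Its partial sums are then bounded in $L^2$.
By Step 1, projections have a negligible effect in what follows.
Let
\[
\mu(\vartheta)=\E_\vartheta[s_\theta]\quad\text{and}\quad M_t=t\,\mu(\hat\theta_t)-G_\theta(w_t)\,e_t .
\]
Since $\mu(\theta)=0$ and $\D\mu(\theta)=g_\theta$, both $M_t-tg_\theta e_t$ and $M_t-tg_\theta\xi_t$ are bounded in $L^2$.
We write $\vartheta,e,w$ for the values at time $t-1$, $v=v_\vartheta(x_t)$ and $\tilde\nu=G_\theta F_\vartheta\nu_\vartheta(x_t)$.
Before rounding, and up to $O(t^{-3/2})$ in $L^2$, the increment of $M$ is
\begin{equation}
\big(\mu+\D\mu\,v-\tilde\nu e\big)+Pv+\frac1t\Big(\D\mu\,b_\vartheta+\frac12\D^2\mu[v,v]-\tilde\nu v\Big),
\label{eq:incr}
\end{equation}
where $\mu$ and its derivatives are taken at $\vartheta$, and
\[
P=\frac1t\big(\D\mu\,g_\vartheta^{-1}G_\vartheta(w)-G_\theta(w)\big)-\frac1{t^2}G_\theta(w)g_\vartheta^{-1}G_\vartheta(w).
\]

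The matrix $P$ is $\F_{t-1}$-measurable and of size $O(|e||w|/t+|w|^2/t^2)$, which is $O(1/t)$ in every $L^k$.
As $\E_\theta[v|\F_{t-1}]=O(|e|)$, the term $Pv$ is negligible.

By~\eqref{eq:b}, the last bracket of~\eqref{eq:incr} has mean zero when $\vartheta=\theta$.
Its conditional mean is thus $O(|e|)$, and the last term is negligible.

In the first bracket, $\mu+\D\mu\,v=(\Pi_\vartheta s_\theta)(x_t)$.
Expanding $s_\theta$ around $\vartheta$ gives $(1-\Pi_\vartheta)s_\theta=-\nu_\vartheta e+O(|e|^2)$.
This bracket is therefore $s_\theta(x_t)+U_\theta(x_t)e+O(|e|^2)$.
By~\eqref{eq:normal}, applied to $(1-\Pi_\vartheta)s_\theta$ and to $\tilde\nu e$, the remainder has conditional mean $O(|e|^3)$.
It is thus negligible.

Finally, rounding adds a term $\zeta_t=O(t\epsilon_t)$, which is $t\D\mu$ applied to the rounding error of $\vartheta^+$.
It is centered given $\F_{t-1}$ and $x_t$.
The other effects of rounding are $O(t\epsilon_t^2)$, or centered with $L^2$ norm $O(\sqrt t\epsilon_t+1/(\sqrt t\log t))$.
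They are negligible for both meshes.
We obtain, in $L^2$,
\begin{equation}
M_T-S_T=\sum_{t\leq T}\big(U_\theta(x_t)\,e_{t-1}+\zeta_t\big)+O(1).
\label{eq:exp}
\end{equation}

\emph{Step 3: risk.}
The sum in~\eqref{eq:exp} is a martingale, with squared norm $\sum_t\E_\theta|U_\theta(x_t)e_{t-1}|^2+O(\sum_tt^2\epsilon_t^2)$.
For the second mesh, this is $O(T^{3-2\alpha/d})$.
For the first one, it is $O(\log T)$, so that $\E_\theta[e_te_t^\top]=g_\theta^{-1}/t+O(t^{-3/2}\sqrt{\log t})$.
The squared norm is then $\E_\theta|U_\theta|^2\log T+O(1)$.
The fourth moment of $e_T$ gives $R_T=\E|\xi_T|^2+O(T^{-2})$, and~\eqref{eq:vt} concludes the proof.
\end{proof}

The radius $t^{3/4}$ may be replaced by $t^{1/2+\eta}$ for any small $\eta>0$.
For integer $m$, the rate is thus approached with a worst-case bound on the length of the state.

\section{Application to recursive change detection}

For the CG model with $n\geq p$ and $\alpha\geq3d/2$, Theorem~\ref{th:main} and Proposition~\ref{prop:cg} give the optimal value
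\[
\frac2{np}\big(np^2+2d-2\alpha\big)_+
\]
of $\Ex_T/\log T$ for the estimation of the parameter under the null hypothesis.
Losing only a bounded number of images takes the rate $d+np^2/2$.

The algorithm of~\cite{B20} is constrained in another way.
Its state is one point of $\M_{p,n}$, with unlimited precision, and its update commutes with $\mathcal G$.
The latter property matters for detection, since likelihood ratios built on equivariant estimates have a constant false alarm rate.
We call \emph{equivariant recursion} an estimator which is initialized from the first $t_0$ images and then follows $\hat\theta_t=\Psi_t(\hat\theta_{t-1},x_t)$, where all maps are measurable and commute with $\mathcal G$.
Its risk does not depend on $\theta$.

Algorithm~\ref{algo:cg} is such a recursion.
It is the update of~\cite{B20} with two changes: very large images are clipped, and the textures are multiplied by $\exp(-c/t^2)$.
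For the initialization, $\hat\bC_1$ is the sample covariance of the first pixel over $t_0$ images, and $\hat\bC_i$ is $\hat\bC_1$ times the average of $\bx_i^H\hat\bC_1^{-1}\bx_i/p$ over these images.

\begin{algorithm}
\KwIn{images $\{x_t\}_{t>t_0}$, initialization $(\bS,\boldsymbol\tau)=\hat\theta_{t_0}$, constant $c$}
\KwOut{$\{\hat\theta_t\}$ in $\M_{p,n}$}
\For{each new image $x_t=(\bx_1,\dots,\bx_n)$}{
$Q_i=\bx_i^H\bS^{-1}\bx_i/(p\tau_i)$, $Q=\frac1n\sum_iQ_i$ and $\beta=\min(1,t^{1/4}/Q)$\;
$\bS\leftarrow\bS\exp\Big(\frac\beta t\Big(\frac1n\sum_i\frac{\bS^{-1}\bx_i\bx_i^H}{\tau_i}-Q\bI\Big)\Big)$\;
$\tau_i\leftarrow\tau_i\exp\Big(\frac{\beta Q_i-1}t-\frac c{t^2}\Big)$ for all $i$, and $\hat\theta_t=(\bS,\boldsymbol\tau)$\;
}
\caption{Corrected recursive estimation in $\M_{p,n}$}
\label{algo:cg}
\end{algorithm}

\begin{theorem}[Optimal equivariant recursion]
\label{th:cg}
Let $n,p\geq2$ and $\gamma^2=2(n-1)(p^2-1)/(np)$.
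Every efficient equivariant recursion satisfies $\liminf\Ex_T/\log T\geq\gamma^2$.
For $t_0$ large enough, Algorithm~\ref{algo:cg} with $c=d/(2np)$ reaches this bound: for all $\theta$,
\[
\E_\theta[\delta^2_{\M_{p,n}}(\theta,\hat\theta_T)]=\frac{p^2-1+n}{Tnp}+\frac{2(n-1)(p^2-1)}{n^2p^2}\,\frac{\log T}{T^2}+O\Big(\frac{\sqrt{\log T}}{T^2}\Big).
\]
With $c=0$, it only achieves $\Ex_T\sim\frac{d^2}{4np}\log^2T$.
\end{theorem}
\begin{proof}
\emph{Lower bound.}
We draw $\theta$ from $\pi$.
By Propositions~\ref{prop:vt} and~\ref{prop:curv} and by~\eqref{eq:DN}, it is enough to show that $\|\E[N_t|\theta,\hat\theta_t]\|_2=o(\sqrt t)$.
Let $\phi_\theta\in\mathcal G$ be the whitening map $\bx_i\mapsto\bC_i^{-1/2}\bx_i$.
In the chart of Proposition~\ref{prop:cg}, set
\[
z=\sqrt t\,\phi_\theta(\hat\theta_t)\quad\text{and}\quad X(\vartheta)=\frac1{\sqrt t}\sum_{u\leq t}\nu_o(\phi_\vartheta x_u).
\]
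The variable $X(\theta)$ is an isometric image of $N_t/\sqrt t$.
By equivariance, $(z,X(\theta))$ is a function of the whitened data, hence independent of $\theta$.
Thus, $\E[X(\theta)|\theta,\hat\theta_t]=\psi_t(z)$ for some function $\psi_t$.

We use the Bernstein--von Mises theorem~\cite[Theorem~10.1]{V98}.
It states that the total variation distance between the posterior law and $\mathcal N(\theta+g_\theta^{-1}S_t/t,\,g_\theta^{-1}/t)$ tends to zero in probability.
It requires differentiability in quadratic mean, a nonsingular $g_\theta$, a prior continuous and positive at $\theta$, and uniformly consistent tests, which the pilot estimate provides.
By Proposition~\ref{prop:vt}, this Gaussian law can be replaced by $\mathcal N(\hat\theta_t,g_{\hat\theta_t}^{-1}/t)$.
The smooth map $\vartheta\mapsto\phi_\vartheta(\hat\theta_t)$ sends $\hat\theta_t$ to $o$, with an isometric differential there.
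The law of $z$ given the data therefore tends to $\mathcal N(0,g_o^{-1})$ in total variation, in probability.
In particular, the law of $(z,X(\hat\theta_t))$ is asymptotically a product in total variation.

By~\eqref{eq:normal}, $\E_\theta X(\vartheta)=O(\sqrt t|\vartheta-\theta|^2)$.
The centered part of $X$ is linear in the normalized fluctuations of the sample covariances, so it is locally Lipschitz with a constant bounded in probability.
Hence, $X(\hat\theta_t)-X(\theta)\to0$ in probability.
Since $X(\theta)$ is centered and bounded in $L^4$, it follows that
\[
\E|\psi_t(z)|=\E\big\langle X(\theta),\psi_t(z)/|\psi_t(z)|\big\rangle\to0,
\]
with the convention $0/0=0$.
The $L^4$ bound turns this into $\|\psi_t(z)\|_2\to0$.

\emph{Stability of Algorithm~\ref{algo:cg}.}
Up to the term in $c$, a step follows the geodesic whose velocity is $-1/t$ times the Riemannian gradient of
\[
\sum_i\log\det\bC_i+np\int_0^Q\min(1,t^{1/4}/y)\,dy .
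\]
Along a geodesic, the first term is affine, and $\log Q$ is convex because $Q$ is a sum of exponentials.
The integral is convex and increasing in $\log Q$, so this function is geodesically convex.

Let $\delta$ be the distance from the current estimate to $\theta$, and let $r$ be small.
For $\delta\leq r$, clipping changes the mean gradient by $O(1/t)$.
The mean step toward $\theta$ is then at least $\frac4{5t}\min(\delta,r)-O(t^{-2})$.
By convexity, the same bound holds for $\delta>r$.

Let $W=\cosh(2\delta/r)-1$.
Since $\M_{p,n}$ is simply connected with bounded nonpositive sectional curvature, $W$ is smooth.
By Hessian comparison, the gradient and Hessian of $W^k$ are $O(W^k+W^{k-1})$.
Moreover, $|\nabla W^k|\min(\delta,r)\geq2kW^k$.
A step always has length $O(t^{-3/4})$, and its moment of order $j$ is $O(t^{-j})$ when $\delta\leq1$.
By Taylor's formula along the step, $y_k(t)=\E_\theta W^k(\hat\theta_t)$ satisfies~\eqref{eq:mom} for large $t$.

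At time $t_0$, $W$ is bounded by a fixed power of the norms of the sample covariances and of their inverses.
The moments of the inverse Wishart law show that $y_{12}(t_0)<\infty$ for large $t_0$.
Hence, $y_k(t)=O(t^{-k})$ for $k\leq12$.

\emph{Risk of Algorithm~\ref{algo:cg}.}
Outside events of probability $O(t^{-12})$, two consecutive estimates are within $r$ of $\theta$ and no clipping occurs.
After cutting off $\mu$ and $e$ far from $\theta$, these events are negligible in Step 2 of Proposition~\ref{prop:upper}.
That step applies with $m=0$ and no rounding, $b_\vartheta$ being replaced by a term quadratic in $v$ and smooth in $\vartheta$.
It remains to compute the mean of the last bracket of~\eqref{eq:incr} at $\vartheta=\theta$, which is the mean coefficient of $t^{-2}$ in $\mu(\vartheta^+)$.

By invariance, we take $\theta=o$.
The function $\mu$ is affine in the $\bC_i$, and $\bC_i^+=\exp(\bV_i/t-c\bI/t^2)$, where $\omega_i=\tr(\bY_i)/p$ and $\bO$ is the traceless part of $\frac1n\sum_i\bY_i$.
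We have
\[
\E_o[\bV_i^2]=\Big(\frac1p+\frac{p^2-1}{np}\Big)\bI=\frac d{np}\,\bI .
\]
The mean coefficient of $t^{-2}$ in $\bC_i^+$ is thus $(\frac d{2np}-c)\bI$.
It vanishes for $c=d/(2np)$, and Step 3 gives the result with $\kappa=\gamma^2$.
For $c=0$, it adds to~\eqref{eq:exp} a deterministic term of norm $\frac d{2np}\sqrt{np}\,\log T+O(1)$.
This term dominates the martingale, and~\eqref{eq:vt} gives the last claim.
\end{proof}

For the values $p=10$ and $n=20$ used in~\cite{B20}, we have $d=119$ and $q=1881$.
To leading order, the uncorrected recursion loses $0.149\log^2T$ images, whereas the best equivariant one loses $0.158\log T$.
A bounded loss requires $1119\log_2T$ bits.

\section{Conclusion}

The second-order risk of recursive estimation has been obtained as a function of the memory.
The critical rate is $d$ for efficiency and $3d/2$ for a logarithmic loss, beyond which the eigenvalues of the statistical curvature are removed one after the other.
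For CG data, no equivariant recursion on the parameter manifold avoids the logarithmic loss, and a scalar correction of the clipped Riemannian gradient step makes it minimal.
These results concern a fixed model and an estimate available at all times.
They do not cover discrete scores in the bit model, algorithms tuned to one known horizon, or the power of the detector under a change.

\begin{thebibliography}{99}
\bibitem{Mian19} A. Mian, G. Ginolhac, J.-P. Ovarlez, A. M. Atto, New robust statistics for change detection in time series of multivariate SAR images, IEEE Trans. Signal Process. 67 (2019) 520--534.
\bibitem{B20} F. Bouchard, A. Mian, J. Zhou, S. Said, G. Ginolhac, Y. Berthoumieu, Riemannian geometry for compound Gaussian distributions: application to recursive change detection, Signal Process. 176 (2020) 107716.
\bibitem{Mian23} A. Mian, G. Ginolhac, F. Bouchard, A. Breloy, Online change detection in SAR time-series with Kronecker product structured scaled Gaussian models, arXiv:2312.02807 (2023).
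\bibitem{S05} S. T. Smith, Covariance, subspace, and intrinsic Cram\'er-Rao bounds, IEEE Trans. Signal Process. 53 (2005) 1610--1630.
\bibitem{A98} S. Amari, Natural gradient works efficiently in learning, Neural Comput. 10 (1998) 251--276.
\bibitem{ZS18} J. Zhou, S. Said, Fast, asymptotically efficient, recursive estimation in a Riemannian manifold, arXiv:1805.06811 (2018).
\bibitem{F25} R. A. Fisher, Theory of statistical estimation, Proc. Cambridge Philos. Soc. 22 (1925) 700--725.
\bibitem{R61} C. R. Rao, Asymptotic efficiency and limiting information, in: Proc. Fourth Berkeley Symp. Math. Statist. Probab., Vol. 1, 1961, pp. 531--545.
\bibitem{E75} B. Efron, Defining the curvature of a statistical problem (with applications to second order efficiency), Ann. Statist. 3 (1975) 1189--1242.
\bibitem{A82} S. Amari, Differential geometry of curved exponential families: curvatures and information loss, Ann. Statist. 10 (1982) 357--385.
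\bibitem{LI14} Q. Liu, A. Ihler, Distributed estimation, information loss and exponential families, in: Adv. Neural Inf. Process. Syst. 27, 2014.
\bibitem{LT26} T. Lee, W. Toner, Order-invariant online learning forces an exponential family, arXiv:2612.28764 (2026).
\bibitem{BOS23} T. Berg, O. Ordentlich, O. Shayevitz, Statistical inference with limited memory: a survey, arXiv:2312.15225 (2023).
\bibitem{BGW20} M. Braverman, S. Garg, D. P. Woodruff, The coin problem with applications to data streams, in: Proc. IEEE FOCS, 2020, pp. 318--329.
\bibitem{WWD26} Z. Wu, Z. Wang, M. Deng, The cost of working memory in streaming mean estimation, arXiv:2610.39540 (2026).
\bibitem{J10} P. E. Jupp, A van Trees inequality for estimators on manifolds, J. Multivariate Anal. 101 (2010) 1814--1825.
\bibitem{V98} A. W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.
\end{thebibliography}
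\end{document}
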